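# Fundamental Limits of Content Identification When the Content Statistics Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In content identification with asymmetric codebooks, the decoder holds only noisy hashes of the protected items, so its optimal rule depends on the distribution of the content. We ask what rate survives when this distribution is unknown and may have arbitrary, nonstationary memory. The hash and upload channels are finite, memoryless and known. We obtain single-letter capacities for two classes: all sources that an informed decoder could identify at rate $\rho$, and all sources whose spectral entropy rate is at least $\sigma$. The formulas hold under a regularity condition on the channels, which for binary content only requires that the upload channel not be useless. They hold for all channels if the decoder may output a slowly growing list. The optimal decoder uses the hashes of the other items as training data. For noisy binary symmetric channels we give closed forms, and a small informed rate $\rho$ guarantees only $\Theta(\rho^2)$. In this case we also prove that, except at the endpoints of the parameter range, no decoder that scores each hash separately attains the capacity.

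## I. Introduction

A rights-holder who wants uploads screened for its content usually delegates the task to a security company, and gives that company hashes instead of originals. Tunç, Altuğ, Kozat and Mıhçak [1], following [2], model this as communication with asymmetric codebooks. The encoder's codewords $\mathbf X$ are the items, the decoder's codewords $\mathbf U$ are memoryless perturbations of them, and the upload $\mathbf Y$ is a noisy copy of one item. For i.i.d. content the capacity is $I(U;Y)$, as in biometric identification [3]. In [1] this quantity is optimized under an estimation-theoretic security constraint.

The asymmetry has a further consequence. With a common codebook, maximum likelihood decoding does not depend on how the codewords were generated. With asymmetric codebooks it does, because the effective channel from $\mathbf U$ to $\mathbf Y$ passes through the posterior of $\mathbf X$. Real content is far from i.i.d., and a company that never sees the originals is badly placed to model it. We therefore ask: *if the company could identify at rate $\rho$ knowing the content distribution, what rate can it guarantee without that knowledge?*

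The closest earlier work is by Merhav [4]. For hidden Markov sources and channels satisfying a positivity condition, he gives a Lempel–Ziv decoding metric with the error exponent of maximum likelihood decoding. His channels are unknown, whereas ours are known. On the other hand, he takes the law of the noisy codewords as known, since its finitely many parameters can be estimated from the codebook. Our sources have exponentially many parameters and cannot in general be learned. Theories of universal decoding such as [5], [6] concern an unknown channel and a common codebook. To our knowledge, no capacity result was available for noisy codebooks and unknown sources with unrestricted memory.

Several of our tools have precedents. Decoding with the worst member of a convex family is familiar from compound channels [7]. Decoders that compare codewords with each other, and obstructions caused by symmetry, occur for arbitrarily varying channels [8]. Sources with a secret support were used in [9] to separate known from unknown distributions for fuzzy extractors.

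For regular channels (Definition III.2), the answer to our question is
$$
\min\Big\{I(U;Y|T)+\big[\rho-\min\{I(X;U|T),I(X;Y|T)\}\big]^+\Big\},
$$
where the minimum is over $P_{TX}$ with $I(X;U)\ge\rho$ and $I(X;Y)\ge\rho$. If only a lower bound $\sigma$ on the spectral entropy rate is known, the answer is $\min\{I(U;Y|T):H(X|T)\ge\sigma\}$.

The decoder that attains these rates learns from its false matches. Whenever too many hashes match the upload, a random sample of the hashes yields an exponentially better model of that upload, and this can happen only a bounded number of times. Some such use of the other hashes is necessary. In the binary symmetric case with low-entropy content and upload crossover probability $p_1$, decoders that maximize a fixed metric attain asymptotically at most a fraction $4p_1(1-p_1)$ of the capacity.

Section II sets up the problem. Section III states the capacity theorem, with achievability in Section III-B and the converse in Section III-C. Section IV treats binary alphabets and metric decoders, and Section V concludes.

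## II. Notation and Problem Setup

### A. Notation

Alphabets are finite and logarithms are base 2. Boldface letters are vectors of length $n$, and $X^{i}=(X_1,\dots,X_i)$. We write $h$ for the binary entropy function, $s*t=s(1-t)+t(1-s)$, and $[s]^+=\max\{s,0\}$. A subscript $\nu$ means that $\mathbf X$ has law $\nu$.

### B. Problem Setup and Relevant Definitions

Fix a hash channel $V(u|x)$ and an upload channel $G(y|x)$. The channel $V$ is arbitrary, so it may be chosen to meet the security constraint of [1].

A *source* $\mu=(\mu_n)$ is any sequence of distributions on $\mathcal X^n$. At rate $R$, the catalog consists of $N=\lfloor 2^{nR}\rfloor$ independent items $\mathbf X(1),\dots,\mathbf X(N)$ with law $\mu_n$. Each item is passed independently through $V^n$ to give its hash $\mathbf U(w)$. An index $W$ is chosen uniformly, and $\mathbf X(W)$ is passed through $G^n$ to give the upload $\mathbf Y$. A *decoder*, possibly randomized, estimates $W$ from $\mathbf Y$ and the $N$ hashes. An *$\ell$-list decoder* outputs at most $\ell$ indices and errs if $W$ is not among them.

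**Definition II.1.** A rate $R$ is *achievable* for a class $\mathcal S$ of sources if a single sequence of decoders has error probability tending to zero for every $\mu\in\mathcal S$. The decoders may depend on $V$, $G$, $R$ and $\mathcal S$. The *universal capacity* $C(\mathcal S)$ is the supremum of the achievable rates.

For one item together with its hash and its upload, define the spectral rates
$$
\underline H(\mu)=\sup\Big\{a:\Pr\big[-\log\mu_n(\mathbf X)<na\big]\to0\Big\},
$$
$$
\underline I(\mu)=\sup\Big\{a:\Pr\Big[\log\frac{P(\mathbf U,\mathbf Y)}{P(\mathbf U)P(\mathbf Y)}<na\Big]\to0\Big\}.
$$
The hashes form a random code for the channel $P(\mathbf y|\mathbf u)$. By the standard information-spectrum bounds [10], $\underline I(\mu)$ is therefore the capacity when the decoder knows $\mu$.

**Definition II.2.** The two classes that we study are
$$
\mathcal S_I(\rho)=\{\mu:\underline I(\mu)\ge\rho\},\qquad \mathcal S_H(\sigma)=\{\mu:\underline H(\mu)\ge\sigma\}.
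$$

The second class contains every source with $\max_{\mathbf x}\mu_n(\mathbf x)\le2^{-n\sigma}$.

## III. Asymmetric Codebooks with Unknown Content: Capacity Results

### A. Universal Capacity

Single-letter quantities below refer to the law $P_{TX}(t,x)V(u|x)G(y|x)$. Throughout,
$$
0<\sigma\le\log|\mathcal X|,\qquad 0<\rho\le\max_{P_X}\min\{I(X;U),I(X;Y)\},
$$
so that the following constraint sets are nonempty.

**Definition III.1.** The *information capacities* of the two classes are
$$
F_I(\rho)=\min_{P_{TX}:\ I(X;U)\ge\rho,\ I(X;Y)\ge\rho}\Big\{I(U;Y|T)+\big[\rho-\min\{I(X;U|T),I(X;Y|T)\}\big]^+\Big\},
$$
$$
F_H(\sigma)=\min_{P_{TX}:\ H(X|T)\ge\sigma}I(U;Y|T).
$$

**Remark III.1.** By the support lemma [11], $|\mathcal T|\le|\mathcal X|+2$ suffices. Compactness then shows that the minima are attained and that both functions are lower semicontinuous. They are also nondecreasing, and hence left continuous.

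**Definition III.2.** The pair $(V,G)$ is *regular* if the rows $G(\cdot|x)$ are linearly independent and every row $V(\cdot|x)$ is an extreme point of the convex hull of the rows of $V$. Rows of $V$ may coincide.

For binary $\mathcal X$, regularity only says that the two rows of $G$ differ. The condition on $V$ also holds for every deterministic hash.

**Theorem III.1** (*Universal Asymmetric Channel Coding Theorem*). If $(V,G)$ is regular, then
$$
C(\mathcal S_I(\rho))=F_I(\rho),\qquad C(\mathcal S_H(\sigma))=F_H(\sigma).
$$
For arbitrary $(V,G)$, the same formulas hold for $\ell_n$-list decoding whenever $\ell_n\to\infty$ and $\ell_n\le n$.

In the proofs, $(\mathcal S,F)$ denotes either $(\mathcal S_I(\rho),F_I(\rho))$ or $(\mathcal S_H(\sigma),F_H(\sigma))$. We need three lemmas. The first is a single-letter bound, the second replaces $\mathcal S$ by a convex family, and the third builds a test from that family.

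**Lemma III.1.** Let $\mathbf X$ have any law on $\mathcal X^n$.

1. If $I(\mathbf X;\mathbf U)\ge n\rho$ and $I(\mathbf X;\mathbf Y)\ge n\rho$, then $I(\mathbf U;\mathbf Y)\ge nF_I(\rho)$.
2. If $H(\mathbf X)\ge n\sigma$, then $I(\mathbf U;\mathbf Y)\ge nF_H(\sigma)$.

*Proof.* Let $J$ be an independent uniform index in $\{1,\dots,n\}$. Put $T=(J,U^{J-1},Y^{J-1})$ and $(X,U,Y)=(X_J,U_J,Y_J)$. Since the channels are memoryless, these variables have a law of the required form. Define the nonnegative numbers
$$
r_1=\frac1n\sum_iI(U_i;Y^{i-1}|U^{i-1}),\qquad r_2=\frac1n\sum_iI(Y_i;U^{i-1}|Y^{i-1}).
$$
The chain rule gives $H(\mathbf U)/n=H(U|T)+r_1$, $H(\mathbf Y)/n=H(Y|T)+r_2$ and $H(\mathbf U,\mathbf Y)/n=H(U,Y|T)$. Hence
$$
\begin{aligned}
\tfrac1nI(\mathbf U;\mathbf Y)&=I(U;Y|T)+r_1+r_2,\\
\tfrac1nI(\mathbf X;\mathbf U)&=I(X;U|T)+r_1\le I(X;U),\\
\tfrac1nI(\mathbf X;\mathbf Y)&=I(X;Y|T)+r_2\le I(X;Y).
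\end{aligned}
$$
Under the first hypothesis, $P_{TX}$ is feasible for $F_I(\rho)$, and the bracket in its definition is at most $\max\{r_1,r_2\}$. This proves part 1.

For part 2, the Markov chain $X_i\leftrightarrow X^{i-1}\leftrightarrow(U^{i-1},Y^{i-1})$ gives $H(X|T)\ge H(\mathbf X)/n\ge\sigma$. ∎

Given a family $\mathcal P_n$ of laws on $\mathcal X^n$, call a set $B\subseteq\mathcal X^n$ *thin* if no member of $\mathcal P_n$ is supported in $B$.

**Lemma III.2.** For $0<a<F$ there are nonempty compact convex families $\mathcal P_n$ such that:

1. $I_\nu(\mathbf U;\mathbf Y)\ge na$ for all $\nu\in\mathcal P_n$;
2. for each $\mu\in\mathcal S$, the quantity $\delta_n=\max\{\mu_n(B):B\text{ thin}\}$ tends to zero.

*Proof.* For $\mathcal S_I(\rho)$, choose $0<\rho'<\rho''<\rho$ with $F_I(\rho')\ge a$, and let
$$
\mathcal P_n=\{\nu:I_\nu(\mathbf X;\mathbf U)\ge n\rho',\ I_\nu(\mathbf X;\mathbf Y)\ge n\rho'\}.
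$$
This set is compact and contains an i.i.d. law. It is convex because mutual information is concave in the input law. Lemma III.1 gives part 1.

Suppose that $\mu_n(B_n)\ge\kappa>0$ along a subsequence, and let $\nu=\mu_n(\cdot|B_n)$, so that $\nu\le\mu_n/\kappa$. Consider the set
$$
\{(\mathbf u,\mathbf y):P_{\mu_n}(\mathbf u,\mathbf y)\ge2^{n\rho''}P_{\mu_n}(\mathbf u)P_{\mu_n}(\mathbf y)\}.
$$
It has probability $1-o(1)$ under $P_\nu$, and probability at most $\kappa^{-2}2^{-n\rho''}$ under the product of the marginals of $P_\nu$. Data processing for divergence gives, for large $n$,
$$
I_\nu(\mathbf U;\mathbf Y)\ge(1-o(1))(n\rho''+2\log\kappa)-1\ge n\rho'.
$$
Since $\mathbf U\leftrightarrow\mathbf X\leftrightarrow\mathbf Y$, it follows that $\nu\in\mathcal P_n$. Thus $B_n$ is not thin.

For $\mathcal S_H(\sigma)$, choose $0<\sigma'<\sigma''<\sigma$ with $F_H(\sigma')\ge a$, and let $\mathcal P_n=\{\nu:H_\nu(\mathbf X)\ge n\sigma'\}$. Part 1 and convexity follow as before. For $\nu$ as above, $\nu(\mathbf X)\le2^{-n\sigma''}/\kappa$ with $\nu$-probability $1-o(1)$. Hence $\nu\in\mathcal P_n$ for large $n$. ∎

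In the next lemma, $\tilde{\mathbf U}$ and $\tilde{\mathbf Y}$ are obtained from $\mathbf X$ through independent letter channels. These may vary with the position, but all their transition probabilities are at least some $\tau\in(0,1)$. An *output law* is the law of $\tilde{\mathbf Y}$ under some input law on $\mathcal X^n$. Output laws are closed under averaging and satisfy $Q(\mathbf y)\ge\tau^n$.

**Lemma III.3.** Let $\mathcal P_n$ be nonempty, compact and convex, with $I_\nu(\tilde{\mathbf U};\tilde{\mathbf Y})\ge nb$ on $\mathcal P_n$. For every output law $Q$ there are a thin set $B_Q$ and a kernel $K_Q(\mathbf y|\mathbf u)$, whose rows are output laws, such that for $\mathbf x\notin B_Q$ and $\gamma>0$,
$$
\Pr\big[K_Q(\tilde{\mathbf Y}|\tilde{\mathbf U})<2^{n(b-\gamma)}Q(\tilde{\mathbf Y})\,\big|\,\mathbf X=\mathbf x\big]\le e^{-cn},\qquad c=\frac{\gamma^2}{8\log^2(1/\tau)}.
$$

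*Proof.* Let $\nu^*$ minimize over $\mathcal P_n$ the function
$$
\Phi(\nu)=\mathrm E_\nu\log\frac{P_\nu(\tilde{\mathbf Y}|\tilde{\mathbf U})}{Q(\tilde{\mathbf Y})}=I_\nu(\tilde{\mathbf U};\tilde{\mathbf Y})+D(P_{\nu,\tilde{\mathbf Y}}\|Q)\ge nb.
$$
Put $K_Q(\mathbf y|\mathbf u)=P_{\nu^*}(\mathbf y|\mathbf u)$. This is the output law of the input law $P_{\nu^*}(\mathbf x|\mathbf u)$.

Let $\psi(\mathbf x)$ be the conditional mean of $\log(K_Q/Q)$ given $\mathbf X=\mathbf x$. Then $\Phi(\nu)-\mathrm E_\nu\psi$ is the conditional divergence of $P_\nu(\mathbf y|\mathbf u)$ from $K_Q$. All these probabilities are positive, so this divergence is $O(s^2)$ at $\nu^*+s(\nu-\nu^*)$ as $s\downarrow0$. Minimality of $\nu^*$ and convexity of $\mathcal P_n$ therefore give
$$
\mathrm E_\nu\psi\ge\mathrm E_{\nu^*}\psi=\Phi(\nu^*)\ge nb\qquad\text{for all }\nu\in\mathcal P_n.
$$
Hence $B_Q=\{\mathbf x:\psi(\mathbf x)<nb\}$ is thin.

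Write $K_Q/Q=P_{\nu^*}(\mathbf u,\mathbf y)/(P_{\nu^*}(\mathbf u)Q(\mathbf y))$. Changing one pair $(u_i,y_i)$ changes the three factors by ratios at most $\tau^{-2}$, $\tau^{-1}$ and $\tau^{-1}$, so it changes the logarithm by at most $d=4\log(1/\tau)$. McDiarmid's inequality [12] says that a function of $n$ independent variables with differences bounded by $d$ falls $n\gamma$ below its mean with probability at most $e^{-2n\gamma^2/d^2}$. The pairs are independent given $\mathbf X=\mathbf x$, so the bound follows. ∎

### B. Achievability

**Theorem III.2** (*Achievability*). Every rate $0<R<F$ is achievable for $\mathcal S$ with lists of any size $\ell_n\to\infty$. If $(V,G)$ is regular, it is achievable without lists.

*Proof.* Choose $\gamma>0$ with $a=R+3\gamma<F$, and take $\mathcal P_n$ from Lemma III.2. The decoder will treat the indices symmetrically, so in the analysis we assume $W=1$.

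*Step 1: smoothing and masking.* Partition the positions into $m$ blocks $D_1,\dots,D_m$ of size at most $\lceil n/m\rceil$, and fix one block $D_s$. In every hash and in the upload, the decoder replaces each letter in $D_s$ by an independent uniform letter. It does the same to each remaining letter independently with probability $\zeta\in(0,1/2]$. Call the results $\tilde{\mathbf U}(w)$ and $\tilde{\mathbf Y}$.

All transition probabilities are now at least $\tau=\zeta/\max\{|\mathcal U|,|\mathcal Y|\}$. For any input law, Fano's inequality applied to each letter gives
$$
\begin{aligned}
I(\mathbf U;\mathbf Y)-I(\tilde{\mathbf U};\tilde{\mathbf Y})&\le H(\mathbf U|\tilde{\mathbf U})+H(\mathbf Y|\tilde{\mathbf Y})\\
&\le2nh(\zeta)+(n\zeta+\lceil n/m\rceil)\log(|\mathcal U||\mathcal Y|).
\end{aligned}
$$
Fix $\zeta$ and $m$ so that this is at most $n\gamma$ for large $n$. Lemma III.3 then applies with $b=R+2\gamma$.

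*Step 2: a short list.* Let $\ell=\ell_n$, and fix an integer $k>\log(1/\tau)/\gamma$. Start from any output law $Q_1$. For $j=1,\dots,k$, the decoder does the following.

- It forms the list $L_j=\{w:K_{Q_j}(\tilde{\mathbf Y}|\tilde{\mathbf U}(w))\ge2^{n(R+\gamma)}Q_j(\tilde{\mathbf Y})\}$.
- It draws a fresh set $S_j\subseteq\{1,\dots,N\}$ that contains each index independently with probability $\ell^{-1/2}$.
- It sets $Q_{j+1}=|S_j|^{-1}\sum_{w\in S_j}K_{Q_j}(\cdot|\tilde{\mathbf U}(w))$, or $Q_{j+1}=Q_j$ if $S_j$ is empty.

Each $Q_j$ is an output law. Let $\mathcal L_s$ be the first $L_j$ of size at most $\ell$, or the empty set if there is none.

We first show that every $L_j$ is likely to contain the true index. If $1\notin S_1\cup\dots\cup S_{j-1}$, then $Q_j$ is determined by these sets and the other smoothed hashes. Those variables are independent of $(\mathbf X(1),\tilde{\mathbf U}(1),\tilde{\mathbf Y})$. Conditioning on them and applying Lemmas III.2 and III.3, we get
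$$
\Pr[1\notin L_j,\ 1\notin S_1\cup\dots\cup S_{j-1}]\le\delta_n+e^{-cn}.
$$

We next show that some $L_j$ is likely to be short. If $S_j$ meets $L_j$, then $|S_j|\le2^{nR}$ implies
$$
Q_{j+1}(\tilde{\mathbf Y})\ge2^{n\gamma}Q_j(\tilde{\mathbf Y}).
$$
This cannot hold in all $k$ rounds, since it would give $Q_{k+1}(\tilde{\mathbf Y})\ge2^{nk\gamma}\tau^n>1$. So $S_j\cap L_j=\emptyset$ for some $j$. But $S_j$ is independent of $L_j$, and therefore, for each $j$,
$$
\Pr[|L_j|>\ell,\ S_j\cap L_j=\emptyset]\le(1-\ell^{-1/2})^\ell\le e^{-\sqrt\ell}.
$$
Adding the probability that some $S_j$ contains the index 1, we obtain
$$
\Pr[1\notin\mathcal L_s]\le k\big(\ell^{-1/2}+e^{-\sqrt\ell}+\delta_n+e^{-cn}\big)\to0. \tag{1}
$$
This proves the list statement.

*Step 3: a check on the masked block.* Assume regularity and take $\ell=n$. Because the rows of $G$ are independent, there are functions $e_x$ on $\mathcal Y$ with $\sum_yG(y|x')e_x(y)=\mathbb 1\{x'=x\}$. Each row $V(\cdot|x)$ is a vertex of a polytope. So there is a function $\lambda_x$ on $\mathcal U$ whose mean is $0$ under $V(\cdot|x)$ and at least $1$ under every different row. Put $\chi(u,y)=\sum_x\lambda_x(u)e_x(y)$. Then
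$$
\sum_{u,y}V(u|x')G(y|x)\chi(u,y)\ \begin{cases}=0&\text{if }V(\cdot|x')=V(\cdot|x),\\ \ge1&\text{otherwise.}\end{cases} \tag{2}
$$
Choose $\epsilon\in(0,1/2)$ with $h(\epsilon)+\epsilon\log|\mathcal X|<\gamma$. Say that $w$ *passes check $s$* if
$$
\sum_{i\in D_s}\chi(U_i(w),Y_i)\le\frac{\epsilon n}{2m}.
$$
The decoder runs Steps 1 and 2 for every $s$. It outputs an index that lies in all $m$ lists and passes all $m$ checks, if there is one. By (1), (2) and Hoeffding's inequality, the index 1 qualifies with probability tending to one.

It remains to exclude the other indices. Let $d_V(\mathbf x,\mathbf x')$ count the positions at which $V(\cdot|x_i)\ne V(\cdot|x_i')$. Given the other items, consider
$$
B=\{\mathbf x:d_V(\mathbf x,\mathbf X(w))\le\epsilon n\text{ for some }w\ne1\}.
$$
As $\mathbf x$ ranges over $B$, the sequence of rows $(V(\cdot|x_i))_i$ takes at most $2^{n(R+\gamma)}$ values. The hash depends on $\mathbf x$ only through this sequence. Thus any $\nu$ supported in $B$ has $I_\nu(\mathbf U;\mathbf Y)\le I_\nu(\mathbf U;\mathbf X)<na$, so $B$ is thin. Hence $\mathbf X(1)\notin B$ with probability at least $1-\delta_n$.

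Condition on a catalog with $\mathbf X(1)\notin B$. Each $w\ne1$ has a block $s(w)$ containing more than $\epsilon n/m$ of the positions counted by $d_V(\mathbf X(1),\mathbf X(w))$. By (2) and Hoeffding's inequality, $w$ passes check $s(w)$ with probability at most $e^{-c'n}$, where $c'>0$ depends only on $\chi$, $\epsilon$ and $m$.

Given the catalog, $\mathcal L_s$ is independent of the hash and upload letters in $D_s$, because these were masked. The probability that some $w\ne1$ qualifies is therefore at most
$$
\sum_{w\ne1}\Pr[w\in\mathcal L_{s(w)}]\,e^{-c'n}\le mn\,e^{-c'n}\to0.\qquad∎
$$

**Remark III.2.** The proof never uses the law of the other $N-1$ items. They may be arbitrary, provided that the uploaded item is drawn independently of them from a source in $\mathcal S$.

### C. Converse

**Theorem III.3** (*Converse*). Let $(V,G)$ be arbitrary and $R>F$. For every sequence of list decoders with $\ell_n\le n$, there is a source in $\mathcal S$ for which the error probability tends to one.

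*Proof.* Let $P_{TX}$ attain $F$. Put $r=0$ for $\mathcal S_H$, and let $r$ be the bracket in Definition III.1 for $\mathcal S_I$. In both cases $F=I(U;Y|T)+r$. Let $\eta=n^{-1/3}$.

*Step 1: an auxiliary law.* Draw $M=\lceil2^{nr}\rceil$ centers $\mathbf t(1),\dots,\mathbf t(M)$ independently from $P_T^n$. Let $\nu_n$ be the law of $\mathbf X$ obtained by choosing $J$ uniformly and passing $\mathbf T=\mathbf t(J)$ through $P_{X|T}^n$. The corresponding law $Q$ of $\mathbf Y$ satisfies
$$
Q(\mathbf Y)=\frac1MP^n_{Y|T}(\mathbf Y|\mathbf T)+\frac1M\sum_{j\ne J}P^n_{Y|T}(\mathbf Y|\mathbf t(j)).
$$
Averaged over the centers, $(\mathbf T,\mathbf X,\mathbf U,\mathbf Y)$ is i.i.d., and the second term has conditional mean at most $P_Y^n(\mathbf Y)$. By Markov's inequality, that term exceeds $nP_Y^n(\mathbf Y)$ with probability at most $1/n$.

Chebyshev's inequality now shows that the following hold with probability tending to one. For both classes,
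$$
P^n_{Y|UT}(\mathbf Y|\mathbf U,\mathbf T)\le2^{n(F+\eta)}Q(\mathbf Y). \tag{3}
$$
For $\mathcal S_H$, where $M=1$, we also have $-\log\nu_n(\mathbf X)\ge n(\sigma-\eta)$. For $\mathcal S_I$, we have
$$
\frac1n\log\frac{G^n(\mathbf Y|\mathbf X)}{Q(\mathbf Y)}\ge\min\{r+I(X;Y|T),\,I(X;Y)\}-\eta\ge\rho-\eta, \tag{4}
$$
and the analogous bound for $\mathbf U$. Fix centers for which these events still have probability tending to one.

*Step 2: a bound on success.* Let $\mathbf c(1),\mathbf c(2),\dots$ be independent draws from $\nu_n$. Consider a catalog $\mathbf X(w)=\mathbf c(l_w)$, where the labels $l_w$ are independent of the draws and of $W$. Call $w$ *repeated* if another index has the same label.

Give the decoder all labels, all hashes and the center $\mathbf T(w)$ of every item. This information is independent of $W$. Given it and $W=w$, with $w$ not repeated, $\mathbf Y$ has law $P^n_{Y|UT}(\cdot|\mathbf U(w),\mathbf T(w))$. Bound this law by (3) and sum over the at most $n$ indices listed for each $\mathbf y$. This gives
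$$
\Pr[\text{success}]\le\Pr[W\text{ is repeated}]+\frac{n2^{n(F+\eta)}}N+o(1). \tag{5}
$$
For $\mathcal S_H$, take $l_w=w$. The source $(\nu_n)$ belongs to the class, and (5) finishes the proof.

*Step 3: a secret support.* For $\mathcal S_I$, let $M'=\lceil2^{n(\rho-2\eta)}\rceil$, and let $\mu_n^{\mathbf c}$ be the empirical distribution of $\mathbf c(1),\dots,\mathbf c(M')$. A catalog from $\mu_n^{\mathbf c}$ has independent labels, uniform on $\{1,\dots,M'\}$.

If $R<\rho$, then $W$ is repeated with probability at most $N/M'\to0$, so (5) tends to zero. If $R\ge\rho$, even a decoder that is told all labels and $l_W$ succeeds with probability at most $nM'/N\to0$. In either case, the success probability averaged over $\mathbf c$ vanishes.

We now check that the source is typically in the class. To recover the label of one item from its upload, look for the unique $l$ with $G^n(\mathbf Y|\mathbf c(l))\ge2^{n(\rho-\eta)}Q(\mathbf Y)$. By (4) and Markov's inequality, the error probability averaged over $\mathbf c$ is at most $o(1)+M'2^{-n(\rho-\eta)}\to0$. The same holds for recovery from the hash. So there is $\epsilon_n\to0$ such that, with probability tending to one, $\mathbf c$ admits label estimators $g_1(\mathbf U)$ and $g_2(\mathbf Y)$ with errors at most $\epsilon_n$. Call such a $\mathbf c$ *good*.

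For a good $\mathbf c$, let $A$ be the set of $(\mathbf u,\mathbf y)$ for which $g_1(\mathbf u)=g_2(\mathbf y)=l$ for some $l$ with $\Pr[g_2(\mathbf Y)=l]\le n/M'$. At most $M'/n$ labels violate the last condition. Thus $A$ has joint probability at least $1-2\epsilon_n-1/n$, and probability at most $n/M'$ under the product of the marginals. For every $\rho'<\rho$,
$$
\Pr\Big[\log\frac{P(\mathbf U,\mathbf Y)}{P(\mathbf U)P(\mathbf Y)}<n\rho'\Big]\le2\epsilon_n+\frac1n+\frac{n2^{n\rho'}}{M'}\to0.
$$
Every sequence of good $\mathbf c$ therefore defines a source in $\mathcal S_I(\rho)$. By Markov's inequality, we can choose such a sequence along which the success probability tends to zero. ∎

**Remark III.3** (*Regularity cannot simply be dropped*). Let each letter consist of a bit and a mark in $\{\mathsf a,\mathsf b\}$, let $Y=X$, and fix $0<q<1/2$. The hash is the bit itself for mark $\mathsf b$, and the bit flipped with probability $q*q$ for mark $\mathsf a$. The four rows of $V$ are distinct, so $F_H(h(q))>0$.

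Given $R>0$, draw $N$ uniform binary centers. To generate an item, choose a center uniformly, flip its bits independently with probability $q$, and attach one uniformly chosen mark to all letters. For any choice of centers, this source is in $\mathcal S_H(h(q))$.

With probability tending to $1/(4e)$, the uploaded item has mark $\mathsf a$ and shares its center with exactly one other item, which has mark $\mathsf b$. Averaged over the centers, the two hashes are then conditionally i.i.d. given the upload and all the other hashes: each is the uploaded bit string with noise $q*q$. Every decoder thus has error at least $1/(8e)-o(1)$ for some choice of centers. Hence $C(\mathcal S_H(h(q)))=0$.

## IV. Binary Alphabet Case

As in [1], let $G$ and $V$ be binary symmetric channels with crossover probabilities $p_1$ and $p_2$, both in $[0,1/2)$. This pair is regular.

### A. Closed Form of the Capacity

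Let $\Psi(q)$ be the value of $I(U;Y)$ when $X$ is Bernoulli$(q)$. With $\beta=q*p_2$,
$$
\Psi(q)=h(q*p_1)-\beta\,h\Big(p_1*\frac{q(1-p_2)}{\beta}\Big)-(1-\beta)\,h\Big(p_1*\frac{qp_2}{1-\beta}\Big).
$$
Put $p=\max\{p_1,p_2\}$ and $\rho(q)=h(q*p)-h(p)$. As $q$ runs over $(0,1/2]$, $\rho(q)$ and $h(q)$ cover the full ranges of $\rho$ and $\sigma$.

**Proposition IV.1.** The function $f$ defined by $f(\rho(q))=\Psi(q)$, $0\le q\le1/2$, is convex, nondecreasing and 1-Lipschitz.

*Proof.* See the Appendix. ∎

**Theorem IV.1.** For $0<q\le1/2$,
$$
C(\mathcal S_I(\rho(q)))=C(\mathcal S_H(h(q)))=\Psi(q).
$$

*Proof.* Taking $T$ constant and $X$ Bernoulli$(q)$ shows that both information capacities are at most $\Psi(q)$.

The formulas are symmetric in $U$ and $Y$, so for the lower bounds we may assume $p=p_1$. Jensen's inequality gives $I(U;Y|T)\ge f(s)$, where $s=I(X;Y|T)$. Since $f(s)+[\rho-s]^+\ge f(\rho)$, we get $F_I(\rho(q))\ge\Psi(q)$.

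Mrs. Gerber's Lemma [13] states that $H(X|T)\ge h(q)$ implies $H(Y|T)\ge h(q*p_1)$. In that case $s\ge\rho(q)$, so $F_H(h(q))\ge\Psi(q)$. ∎

At $q=1/2$ we recover the expression $1-h(p_1*p_2)$ of [1]. At the other end, $\operatorname{Cov}(U,Y)=(1-2p_1)(1-2p_2)q(1-q)$. For $p_1,p_2>0$, a second-order expansion of the divergence therefore gives
$$
\Psi(q)\sim\frac{(1-2p_1)^2(1-2p_2)^2\log e}{2p_1(1-p_1)p_2(1-p_2)}\,q^2\qquad(q\to0). \tag{6}
$$
Since $\rho(q)=\Theta(q)$, we have $C(\mathcal S_I(\rho))=\Theta(\rho^2)$ as $\rho\to0$.

**Remark IV.1** (*Choice of a secure hash*). Allow any hash channel that is $\alpha$-secure for uniform content in the sense of [1], meaning that every estimator of $X$ from $U$ errs with probability at least $\alpha\le1/2$. This says that $\sum_u\min_xV(u|x)\ge2\alpha$, so $V$ is a degraded version of the erasure channel with erasure probability $2\alpha$. That channel is itself $\alpha$-secure and has $I(U;Y|T)=(1-2\alpha)I(X;Y|T)$. By Theorem III.1 and Mrs. Gerber's Lemma, the largest value of $C(\mathcal S_H(h(q)))$ over these hashes is
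$$
(1-2\alpha)\big(h(q*p_1)-h(p_1)\big).
$$

### B. Suboptimality of Metric Decoders

A *metric decoder* fixes an arbitrary real function $s_n(\mathbf u,\mathbf y)$ and outputs an index that maximizes $s_n(\mathbf U(w),\mathbf Y)$, breaking ties uniformly. Minimum distance and maximum mutual information decoders are of this form. Let $C_{\rm met}(\mathcal S)$ be the supremum of the rates achievable by metric decoders.

**Theorem IV.2.** Let $p_2>0$ and $0<q<1/2$, and let $\mathcal S_q$ be either class of Theorem IV.1. Then $C_{\rm met}(\mathcal S_q)<C(\mathcal S_q)$. Moreover,
$$
\limsup_{q\to0}\frac{C_{\rm met}(\mathcal S_q)}{C(\mathcal S_q)}\le4p_1(1-p_1).
$$

*Proof.* Let $T$ be a uniform bit, and obtain $X$ by flipping it with probability $q$. Let $\hat P(u|t,y)$ be any kernel with
$$
\sum_tP(t|y)\hat P(u|t,y)=P(u|y), \tag{7}
$$
and put $D(\hat P)=\sum_{t,y}P(t,y)\,D\big(\hat P(\cdot|t,y)\,\|\,P_{U|T}(\cdot|t)\big)$. We first show that
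$$
C_{\rm met}(\mathcal S_q)\le D(\hat P). \tag{8}
$$
The change of measure below is of the kind used for mismatched decoding [14], but here it must apply to all $n$-letter metrics.

Draw one uniform center $\mathbf T$, and generate all items independently from it through $P^n_{X|T}$. Break ties by attaching an independent continuous tag to each hash. For each $\mathbf y$, let $A_{\mathbf y}$ be the set of highest-ranked tagged hashes that has probability exactly $1/2$ under $P^n_{U|Y}(\cdot|\mathbf y)$. An error occurs if the true hash $\mathbf U$ lies outside $A_{\mathbf Y}$ and some other hash lies inside.

Generate a tagged vector $\hat{\mathbf U}$ from $(\mathbf T,\mathbf Y)$ through $\hat P^n$, conditionally independently of $\mathbf U$. Given $\mathbf Y$, the pairs $(U_i,\hat U_i)$ are independent, and by (7) each pair has equal marginals. The absolute correlation of each pair is at most
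$$
r_0=\max_y|\operatorname{corr}(U,T\mid Y=y)|.
$$
Here $r_0<1$, because $P(u,t|y)$ is always positive. Witsenhausen's theorem [15] states that the maximal correlation of a collection of independent pairs is the largest of their individual maximal correlations. Applied to the indicators of $A_{\mathbf Y}$, it gives
$$
\Pr[\mathbf U\notin A_{\mathbf Y},\ \hat{\mathbf U}\in A_{\mathbf Y}]\ge(1-r_0)/4. \tag{9}
$$

Let $D(\hat P)<R'<R$. By the law of large numbers, the event
$$
\hat P^n(\hat{\mathbf U}|\mathbf T,\mathbf Y)\le2^{nR'}P^n_{U|T}(\hat{\mathbf U}|\mathbf T)
$$
has probability tending to one. Let $z$ be the conditional probability, given $(\mathbf T,\mathbf Y)$, that this event holds and $\hat{\mathbf U}\in A_{\mathbf Y}$.

Given $(\mathbf T,\mathbf Y)$, the other hashes are independent of each other and of $\mathbf U$, and each lies in $A_{\mathbf Y}$ with probability at least $z2^{-nR'}$. By concavity in $z\in[0,1]$, the probability that one of any $\lceil N/2\rceil$ of them does so is at least
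$$
1-(1-z2^{-nR'})^{N/2}\ge z\big(1-(1-2^{-nR'})^{N/2}\big)=(1-o(1))z.
$$
Together with (9), this shows that the error probability averaged over $\mathbf T$ is at least $(1-r_0)/4-o(1)$. Fixing a worst center for each $n$ gives a source in $\mathcal S_H(h(q))$ and proves (8) for that class.

For $\mathcal S_I(\rho(q))$, also draw a secret support around the center, as in Step 3 of the converse. Rates $R\ge\rho(q)$ fail by that step. If $R<\rho(q)$, then with probability tending to one the true label is not repeated and at least $N/2$ other distinct labels occur. The same lower bound on the average error follows. Since the support is good with probability tending to one, (8) holds for this class too.

*Strict inequality.* The kernel $\hat P=P_{U|TY}$ is positive, satisfies (7), and has $D(\hat P)=I(U;Y|T)=\Psi(q)$. Add $\theta(-1)^{u+t}/P(t,0)$ to $\hat P(u|t,0)$. For small $|\theta|$ the result is still a kernel satisfying (7). The derivative of $D(\hat P)$ at $\theta=0$ is $\log(\varrho_0/\varrho_1)$, where
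$$
\varrho_u=\frac{P(Y=0|U=u,T=0)}{P(Y=0|U=u,T=1)}=1+\frac{(1-2p_1)(\omega^2-1)}{\omega\big((1-p_1)\Lambda_u+p_1/\Lambda_u\big)+p_1\omega^2+1-p_1},
$$
with $\omega=(1-q)/q$ and $\Lambda_u=V(u|0)/V(u|1)$. Since $\omega>1$, $p_1<1/2$ and $\Lambda_0=1/\Lambda_1>1$, we have $\varrho_0\ne\varrho_1$. So some $\theta$ gives $D(\hat P)<\Psi(q)$.

*The ratio.* Let $\Delta=2q(1-q)(1-2p_1)(1-2p_2)$, and define $\hat P$ by $\hat P(y|t,y)=P_{U|T}(y|t)+\Delta$. For small $q$ this is a kernel. It satisfies (7), because
$$
\sum_tP(t|y)P_{U|T}(y|t)=\frac{1+(1-2p_1)(1-2p_2)(1-2q)^2}{2}=P_{U|Y}(y|y)-\Delta.
$$
As $q\to0$, we have $D(\hat P)\sim\Delta^2\log e/(2p_2(1-p_2))$. If $p_1>0$, division by (6) gives the limit $4p_1(1-p_1)$. If $p_1=0$, then $\Psi(q)=h(q*p_2)-h(p_2)=\Theta(q)$, and the limit is zero. ∎

In particular, suppose that uploads are exact copies and $p_2>0$. Then $C(\mathcal S_I(\rho))=\rho$, so not knowing the source costs nothing. Metric decoders nevertheless attain only $O(\rho^2)$ as $\rho\to0$.

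## V. Conclusions

With asymmetric codebooks, the best decoder depends on the content distribution. For known memoryless channels, we determined in single-letter form the rate that can be guaranteed when only a lower bound on the informed capacity or on the spectral entropy rate is available. The formulas hold for unique decoding over regular channels, and for list decoding over all channels. In the binary symmetric case they have closed forms, and with noisy hashes no metric decoder attains them for $0<q<1/2$. We have not determined the unique-decoding capacity of all irregular pairs, which by Remark III.3 can be strictly smaller.

## Appendix: Proof of Proposition IV.1

By symmetry, assume $p=p_1$, so that $\rho(q)=I(X;Y)$ and $\Psi(q)=\rho(q)-I(X;Y|U)$. Put $a=1-2p_2$, $b=1-2p_1$ and $z=(1-2q)^2$. We use the expansion
$$
1-h\Big(\frac{1-v}2\Big)=\sum_{k\ge1}c_kv^{2k},\qquad c_k=\frac{\log e}{2k(2k-1)}.
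$$
It shows that a binary symmetric channel with crossover probability $(1-v)/2$ and Bernoulli$(q)$ input has mutual information $\sum_kc_kv^{2k}(1-z^k)$.

The variable $U\oplus Y$ is independent of $X$. Given this variable, the channel from $X$ to $(U,Y)$ is binary symmetric with $|v|=|\Theta|$, where $\Theta=\mathrm E[(-1)^X|U,Y]$ is computed under a uniform input. Let $m_k=\mathrm E\,\Theta^{2k}$. Using $I(X;Y|U)=I(X;U,Y)-I(X;U)$, we obtain
$$
\rho(q)=\sum_kc_kb^{2k}(1-z^k),\qquad I(X;Y|U)=\sum_kc_k(m_k-a^{2k})(1-z^k).
$$

Under a uniform input, $\mathrm E[\Theta|U]=\pm a$ and $\mathrm E[\Theta|Y]=\pm b$. Jensen's inequality thus gives $m_k^{1/k}\ge\max\{a^2,b^2\}$. It also gives $m_{k+1}\ge m_k^{1+1/k}$. Hence
$$
m_{k+1}-a^{2k+2}\ge m_k^{1/k}(m_k-a^{2k})\ge b^2(m_k-a^{2k}).
$$
The sequence $t_k=(m_k-a^{2k})/b^{2k}$ is therefore nonnegative and nondecreasing.

For $0<z<1$, differentiation of the two series gives
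$$
f'(\rho(q))=1-\frac{\sum_kkc_kb^{2k}z^{k-1}t_k}{\sum_kkc_kb^{2k}z^{k-1}}.
$$
The quotient is a weighted mean of the $t_k$. Its derivative with respect to $\ln z$ is the covariance of $k$ and $t_k$ under the same weights, which is nonnegative. Since $z$ decreases as $\rho(q)$ increases, $f'$ is nondecreasing and at most 1. Finally, $f$ is continuous and nonnegative with $f(0)=0$, so convexity makes it nondecreasing. ∎
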